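# Near-Optimal Round Complexity of Approximately Utility-Optimal Random Access, With and Without Concavity

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study how many rounds of message passing a slotted random-access network needs to maximize its total utility. Lee, Chiang, and Calderbank gave distributed algorithms that converge asymptotically when every utility is strictly concave in the logarithm of the rate. We allow messages of unrestricted size and measure accuracy by a slack factor $e^{\varepsilon}$ on the link rates. For their utilities, with rate constraints and arbitrary interference, we reach the optimal utility deterministically in $O(\varepsilon^{-1/2}\log n)$ rounds in a network of size $n$. We then remove the curvature condition. Consider networks in the plane with known positions, a distance threshold for interference, and links shorter than the threshold by a fixed margin. For all finite nondecreasing utilities, $O(\eta^{-1}\varepsilon^{-1/2}\log\frac1{\varepsilon\eta})$ rounds suffice if an expected fraction $\eta$ of the utility above the minimum rates may also be lost. This bound is independent of network size and density, and the computation is polynomial for fixed $\varepsilon$ and $\eta$. Lower bounds show that both round counts are optimal up to their logarithmic factors.

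*Index Terms*—Wireless network, random access, network utility maximization, non-convex optimization, distributed algorithm, round complexity.

## I. INTRODUCTION

### A. Motivation

In a random-access network each node transmits with some probability, and these probabilities determine both efficiency and fairness. Lee, Chiang, and Calderbank [1] posed their choice as a network utility maximization (NUM) problem with minimum and maximum rates. Their Theorem 1 states that two price-based algorithms converge to a global optimum, provided that a technical condition on the optimal prices holds and every utility satisfies

$$xU''(x)+U'(x)<0. \tag{1}$$

This theorem leaves two questions open. First, it does not say how long the nodes must communicate, or how that time depends on the network. Second, (1) excludes throughput, $\alpha$-fair utilities with $\alpha<1$, and the sigmoidal and step utilities of real-time traffic. We address both questions.

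### B. Review: Random-Access NUM and Local Algorithms

For logarithmic utilities without rate constraints, the optimum has a local closed form [2]. Mohsenian-Rad *et al.* [3] removed step sizes and synchronization and admitted a wider range of utilities. In [4] they removed message passing for a simple Aloha network. Their optimality results hold under sufficient conditions on the system parameters. Cheung *et al.* treated sigmoidal [5] and step [6] utilities in a single cell. For multi-hop networks, successive convex approximation yields local optima [7]. We know of no earlier result that bounds the number of rounds uniformly over the class (1), or that gives an approximation scheme for arbitrary monotone utilities in multi-hop random access.

Averaging the solutions of overlapping local problems is a known method for linear programs [8], [9]. Its error is of first order in the inverse radius, which gives $O(\varepsilon^{-1}\log n)$ rounds for packing problems. For integer packing problems, one solves the problem inside random clusters [10] and discards the boundaries; see [11]. Local approximation schemes for independent sets in unit disk graphs appear in [12].

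Our problem has two further difficulties. A boundary link cannot be discarded if it has a minimum rate. Also, an optimal solution may keep arbitrarily many nearby nodes active, so the active sets cannot be enumerated efficiently.

### C. Summary of Results

Call a utility *elastic* if it is concave in the logarithm of the rate. This includes (1). Theorems 1 and 2 give the following numbers of rounds. Here $e^\varepsilon$ is the rate slack and $\eta$ is the expected fractional loss on the non-elastic part of the utility. Geometric networks, defined in Section II, require known positions and a margin between link length and interference range.

| Utilities | Arbitrary interference | Geometric networks | Lower bound |
|---|---|---|---|
| (a) Elastic, with minimum rates | $O(\varepsilon^{-1/2}\log n)$ | $O(\varepsilon^{-1/2}\log\frac1\varepsilon)$ | $\Omega(\varepsilon^{-1/2})$ |
| (b) Elastic plus nonnegative monotone, with minimum rates | $O(\eta^{-1}(\varepsilon^{-1/2}+\log n)\log n)$ | $O(\eta^{-1}\varepsilon^{-1/2}\log\frac1{\varepsilon\eta})$ | $\Omega(\eta^{-1}\varepsilon^{-1/2})$ |
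| (c) Nonnegative monotone, no minimum rates | $O(\eta^{-1}\log n)$ | $O(\eta^{-1}\log\frac1\eta)$ | $\Omega(\eta^{-1})$ |

No bound depends on degrees, capacities, or utility curvatures. There are three main contributions.

- We combine local solutions by averaging the *square roots* of their probabilities. The error is then of second order in the inverse radius, up to logarithms, however many interferers a link has.
- In geometric networks of any density, we solve the non-convex local problems to any fixed accuracy in polynomial time. The protocol for case (c) is the standard clustering scheme, and only this local solver is new there.
- We prove the lower bounds on networks that lie on a line.

The gains have a cost. Our algorithms exchange descriptions of neighborhoods, whereas those of [1] exchange scalars. For non-elastic utilities with arbitrary interference, our local computation is exhaustive search.

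## II. SYSTEM MODEL AND NOTATION

We use the collision model of [1]. There are at most $n$ nodes and at most $n$ links, where $n\ge2$. Link $l$ has a transmitter $Tx_l$, a receiver $Rx_l$, a capacity $c_l>0$, and a set $I(l)$ of interfering nodes that excludes $Tx_l$. Put $S(l)=I(l)\cup\{Tx_l,Rx_l\}$.

A *profile* is a vector $\mathbf p\ge0$ of link persistence probabilities such that $P_k=\sum_{l:Tx_l=k}p_l\le1$ for every node $k$. The rate of link $l$ is

$$C_l(\mathbf p)=c_lp_l\prod_{k\in I(l)}(1-P_k),$$

and the NUM problem is

$$\text{maximize}\quad\sum_lU_l(C_l(\mathbf p))\quad\text{over all profiles }\mathbf p. \tag{2}$$

Each $U_l:[0,\infty)\to\mathbb R\cup\{-\infty\}$ is nondecreasing. The rate constraints of [1] are included by making $U_l$ equal to $-\infty$ below $x_l^{\min}$ and constant above $x_l^{\max}$.

**Utilities.** Formally, a nondecreasing function $V$ is *elastic* if

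$$V\Big(\prod_jx_j^{\omega_j}\Big)\ge\sum_j\omega_jV(x_j) \tag{3}$$

for all $x_j\ge0$ and all positive weights $\omega_j$ with sum one. We assume a given decomposition

$$U_l=V_l+W_l,$$

where $V_l$ is elastic and $W_l$ is finite, nonnegative, and nondecreasing.

Under (1), $U_l(e^y)$ is concave in $y$, also after the rate constraints are included, so we may take $W_l=0$. Every utility that is finite and nondecreasing on $[x_l^{\min},x_l^{\max}]$ also has such a decomposition: let $V_l$ equal $U_l(x_l^{\min})$ from $x_l^{\min}$ on and $-\infty$ below, and let $W_l$ be the gain over $U_l(x_l^{\min})$.

**Communication.** Control messages travel on an undirected graph in which every node of $S(l)$ is within one hop of $Rx_l$. Let $d$ be its hop distance. In one *round*, each node may send a message of any size to each neighbor. Nodes have distinct identifiers and know $n$. The endpoints of $l$ know $c_l$, $V_l$, and $W_l$, and its receiver knows $I(l)$. Real arithmetic and evaluations of utilities and elementary functions have unit cost.

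**Geometric networks.** Fix $\gamma\in(0,1)$. A network is *geometric* if the following hold.

- The nodes are distinct points of the plane and know their positions.
- $I(l)$ consists of the nodes other than $Tx_l$ at distance less than $1$ from $Rx_l$.
- Two nodes are neighbors exactly when their distance is less than $1$.
- Every link has length at most $1-\gamma$.

This is the distance model of [1] with a margin $\gamma$. Constants in bounds for geometric networks may depend on $\gamma$. Divide the plane into half-open square *cells* of side $\gamma/2$, and put $K=\lceil36/\gamma^2\rceil$. A disk of radius $R\ge1$ meets at most $KR^2$ cells.

We treat both settings together by choosing *leaders* and two parameters.

- With arbitrary interference, every node is a leader, $\Lambda=n$, and $g(R)=n$.
- In a geometric network, the node with the smallest identifier in each nonempty cell is a leader, $\Lambda=2K$, and $g(R)=KR^2$.

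In both cases every node is within one hop of a leader, and at most $g(R)$ leaders lie within $R$ hops of any node. A profile is *light* if $\sum_{k\in I(l)}P_k\le\Lambda$ for every link $l$. In the first setting all profiles are light. In the second, it suffices that $\sum P_k\le2$ in each cell.

## III. DESIGN OF THE RANDOM-ACCESS PROTOCOL

Each leader solves weighted NUM problems on its neighborhood, and each node combines the solutions that reach it. We give the combining rule first, then the weights, and then the algorithms. Throughout, $0<\varepsilon,\eta\le1/2$.

### A. Combining Local Solutions

Let a finite index $j$ label the local problems. Give each node $k$ a probability vector $\theta_k$ on the indices. Give each link $l$ a probability vector $\omega_l$, with support $G_l$. These weights are *$\sigma$-compatible* if, for every $l$ and $k\in S(l)$, the vector $\theta_k$ is positive on $G_l$ and

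$$\sum_{j\in G_l}\frac{\omega_l(j)^2}{\theta_k(j)}\le e^\sigma,\qquad
\sum_{j\in G_l}\frac{\theta_k(j)^2}{\omega_l(j)}\le e^\sigma,\qquad
\sum_{j\notin G_l}\max_{v\in S(l)}\theta_v(j)\le\frac\sigma\Lambda. \tag{4}$$

The first two sums exceed $1$ only to second order in the relative differences between the weights. The next lemma transfers this property to the rates. It is similar in spirit to the IMS localization formula [13], which also uses square roots of a partition of unity.

*Lemma 1:* Let the weights be $\sigma$-compatible with $0<\sigma\le1/4$, and let each $\mathbf p^{(j)}$ be a light profile. Then

$$\bar p_l=e^{-4\sigma}\Big(\sum_j\theta_{Tx_l}(j)\sqrt{p_l^{(j)}}\Big)^2 \tag{5}$$

defines a profile, and for every link $l$,

$$C_l(\bar{\mathbf p})\ge e^{-10\sigma}\prod_{j\in G_l}C_l(\mathbf p^{(j)})^{\omega_l(j)}.$$

*Proof:* By Jensen's inequality, $\bar p_l\le\sum_j\theta_{Tx_l}(j)p_l^{(j)}$, so $\bar{\mathbf p}$ is a profile. Fix $l$, and write $G=G_l$, $\omega=\omega_l$, and $\bar\theta(j)=\max_{v\in S(l)}\theta_v(j)$.

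Consider the transmitter, and put $\theta=\theta_{Tx_l}$. The weighted arithmetic–geometric mean (AM–GM) inequality gives

$$\sum_j\theta(j)\sqrt{p_l^{(j)}}\ge\prod_{j\in G}\Big(\frac{\theta(j)}{\omega(j)}\sqrt{p_l^{(j)}}\Big)^{\omega(j)},
\qquad
\prod_{j\in G}\Big(\frac{\omega(j)}{\theta(j)}\Big)^{\omega(j)}\le\sum_{j\in G}\frac{\omega(j)^2}{\theta(j)}\le e^\sigma.$$

Hence

$$\bar p_l\ge e^{-6\sigma}\prod_{j\in G}(p_l^{(j)})^{\omega(j)}. \tag{6}$$

For an interferer $k\in I(l)$, put

$$m_k=\sum_{j\in G}\omega(j)P_k^{(j)},\qquad b_k=\sum_{j\notin G}\bar\theta(j)P_k^{(j)}.$$

Lightness and (4) give $\sum_{k\in I(l)}b_k\le\sigma$. Apply the Cauchy–Schwarz inequality to (5) for each outgoing link of $k$, with weights $\omega$ on $G$ and $\bar\theta$ outside $G$. Summing over these links yields

$$\bar P_k\le e^{-4\sigma}(e^\sigma+\sigma)(m_k+b_k)\le e^{-2\sigma}(m_k+b_k).$$

If $m_k>1/2$, then $b_k\le2\sigma m_k$, so $\bar P_k\le m_k$. If $m_k\le1/2$, then $\bar P_k\le m_k+2b_k(1-m_k)$. In both cases,

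$$1-\bar P_k\ge(1-2b_k)(1-m_k)\ge(1-2b_k)\prod_{j\in G}(1-P_k^{(j)})^{\omega(j)}.$$

Multiply these inequalities and (6), and use $\prod_k(1-2b_k)\ge1-2\sigma\ge e^{-4\sigma}$. ∎

### B. Construction of the Weights

A geometric mean of rates is enough for an elastic utility. For other utilities, most links must rely on a single local problem. We arrange this with the exponential shifts of Miller, Peng, and Xu [10].

Given an integer $D\ge1$, put $\nu=\eta/(4D)$. Let $R_1$ be the least positive integer with

$$g(R_1+D+1)e^{-\nu R_1}\le\eta/2.$$

Each leader $s$ independently draws an exponential variable $X_s$ of rate $\nu$. Node $v$ joins the leader $s(v)$ that maximizes $\min\{X_s,R_1\}-d(s,v)$, with ties broken by identifier. We call this the *$D$-clustering*. The following property is standard.

*Lemma 2:* Always $d(s(v),v)\le R_1+1$. For each $v$, with probability at least $1-\eta$, all nodes within $D$ hops of $v$ join the same leader.

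*Proof:* Some leader has score at least $-1$ at $v$, which gives the first claim. For the second, only leaders within $R_1+D+1$ hops of $v$ matter. The probability that any of their variables exceeds $R_1$ is at most $\eta/2$.

For every real $z$ we have $\Pr(X_s>z+2D)\ge e^{-2\nu D}\Pr(X_s>z)$. Condition on the other variables and sum over these leaders $s$. It follows that the largest value of $X_s-d(s,v)$ exceeds all the others by more than $2D$ with probability at least $e^{-2\nu D}\ge1-\eta/2$. If also no variable is truncated, that leader wins at every node within $D$ hops. ∎

Now fix a positive integer $B$. Let $R_0$ be the least positive integer with

$$\Lambda\, g(R_0+1)e^{-R_0/B}\le B^{-2}.$$

For a node $v$ and a leader $s$, define

$$z_v(s)=e^{-d(s,v)/B}\,\mathbf 1\{d(s,v)\le R_0\},\qquad Z_v=\sum_sz_v(s),\qquad\phi_v=z_v/Z_v.$$

We use $\phi_v$ at cluster boundaries and move gradually to a point mass inside clusters. Put $T=\lceil\log_2\Lambda\rceil+1$ and $M=2(T+B)$. Define

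$$f(0)=0,\qquad f(t)=2^{t-T}\quad(1\le t\le T),\qquad f(t)=(t-T+1)^2\quad(t\ge T).$$

Take an $(M+1)$-clustering. Let $t_v$ be the largest integer $t\le M$ such that all nodes within $t$ hops of $v$ join $s(v)$. If all $W_l$ vanish, skip the clustering and set $t_v=0$. In either case $|t_u-t_v|\le1$ for neighbors $u,v$.

Each leader $s$ owns two indices, $(s,0)$ and $(s,1)$. Set

$$w_v(s,0)=f(M-t_v)\phi_v(s),\qquad w_v(s,1)=f(t_v)\mathbf 1\{s=s(v)\}.$$

The total mass is $|w_v|=f(t_v)+f(M-t_v)\ge B^2$. Let $\theta_v=w_v/|w_v|$. Let $G_l$ be the set of indices at which $w_k$ is positive for every $k\in S(l)$. Finally, let $\omega_l$ be the normalized restriction of $w_{Rx_l}$ to $G_l$. Call $l$ *pure* if $\omega_l$ is a point mass.

*Lemma 3:* There is an absolute constant $A$ such that, for $B=\lceil A/\sqrt\varepsilon\rceil$, these weights are always well defined and $(\varepsilon/20)$-compatible. When the clustering is used, each link is pure with probability at least $1-\eta$.

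*Proof:* Fix $l$ and put $r=Rx_l$. Below, $k$ ranges over $S(l)$, implied constants are absolute, and $B$ exceeds a large absolute constant.

Call a leader $s$ *inner* if $d(s,k)\le R_0$ for all $k$. Suppose that $s$ is not inner but some $z_k(s)$ is positive. Then $d(s,r)\le R_0+1$, and $d(s,k)\ge R_0-1$ for all $k$. By the choice of $R_0$,

$$\sum_{s\text{ not inner}}\max_kz_k(s)=O\Big(\frac1{\Lambda B^2}\Big).$$

For inner $s$ we have $z_k(s)/z_r(s)=1+O(1/B)$. Since every $Z_k\ge1/e$, it follows that $Z_k/Z_r=1+O(1/B)$. Therefore

$$\frac{\phi_k(s)}{\phi_r(s)}=1+O(1/B)\quad(s\text{ inner}),\qquad
\sum_{s\text{ not inner}}\max_k\phi_k(s)=O\Big(\frac1{\Lambda B^2}\Big). \tag{7}$$

In particular, $\sum_s\max_k\phi_k(s)=O(1)$.

We bound the third sum in (4), using $f(2)\le2/\Lambda$.

- If $w_k(s,1)>0$, then $t_k\ge1$, so $s=s(k)=s(r)$. The index $(s(r),1)$ lies outside $G_l$ only if some $t_k=0$. In that case all $t_k\le2$, and the index contributes at most $f(2)/B^2$.
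- If some $t_k=M$, then all $M-t_k\le2$. The indices $(s,0)$ together contribute $O(f(2)/B^2)$.
- If all $t_k<M$, then $(s,0)\in G_l$ exactly when $s$ is inner. Since $\theta_k(s,0)\le\phi_k(s)$, (7) bounds the contribution of the other indices $(s,0)$.

Thus the third sum is $O(1/(\Lambda B^2))$. It follows that $\theta_k(G_l)=1-O(B^{-2})$, so $\omega_l$ is well defined.

For the first two sums, fix $k$ and put $\rho_j=w_k(j)/w_r(j)$ for $j\in G_l$. If $t,t'\ge1$ and $|t-t'|\le1$, then $f(t')/f(t)\in[1/4,4]$ and $|\sqrt{f(t')}-\sqrt{f(t)}|\le1$. Hence

$$f(t)\big(f(t')/f(t)-1\big)^2\le9.$$

Together with (7), this gives $\rho_j\in[1/5,5]$ and

$$\sum_{j\in G_l}w_r(j)(\rho_j-1)^2=O(1)+O(B^{-2})f(M-t_r)=O(|w_r|/B^2).$$

Let $\langle\cdot\rangle$ denote the mean under $\omega_l$, and put $\xi=\rho/\langle\rho\rangle$. Then $\langle\xi\rangle=1$, $\xi\ge1/25$, and $\langle(\xi-1)^2\rangle=O(B^{-2})$. On $G_l$ we have $\theta_k(j)=\theta_k(G_l)\omega_l(j)\xi_j$. Consequently,

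$$\sum_{G_l}\frac{\theta_k^2}{\omega_l}\le\langle\xi^2\rangle=1+O(B^{-2}),\qquad
\sum_{G_l}\frac{\omega_l^2}{\theta_k}=\frac{1+\langle(\xi-1)^2/\xi\rangle}{\theta_k(G_l)}=1+O(B^{-2}).$$

A sufficiently large $A$ now gives (4) with $\sigma=\varepsilon/20$.

Finally, suppose that all nodes within $M+1$ hops of $r$ join one leader. Then all $t_k=M$ and $G_l=\{(s(r),1)\}$. By Lemma 2 this has probability at least $1-\eta$. ∎

### C. The Algorithms and Their Optimality

The local problems are solved by the following lemma, which is proved in the Appendix.

*Lemma 4:* Let $L'$ be a set of $m\ge1$ links with nondecreasing functions $F_l:[0,\infty)\to\mathbb R\cup\{-\infty\}$, and let $0<\delta\le1/2$. From the data of these links one can compute, in finitely many operations, a light profile $\mathbf q$ supported on $L'$ such that

$$\sum_{l\in L'}F_l(e^\delta C_l(\mathbf q))\ge\sum_{l\in L'}F_l(C_l(\mathbf p))\quad\text{for every profile }\mathbf p. \tag{8}$$

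Moreover:

1. If all $F_l$ are elastic, the computation reduces to one linear program of size polynomial in $m$ and $1/\delta$.
2. If the network is geometric and the transmitters of $L'$ occupy $\kappa$ cells, then $(2m)^{\kappa\,\mathrm{poly}(1/\delta)}$ operations suffice for arbitrary $F_l$.

**Distributed Algorithm 1**

**1:** The nodes construct the weights of Lemma 3. Node $k$ obtains $\theta_k$, and $Rx_l$ obtains $\omega_l$.

**2:** The owner of each index $j$ collects the data of the links in $L_j=\{l:\omega_l(j)>0\}$.

**3:** It computes $\mathbf p^{(j)}$ by Lemma 4, with $L'=L_j$, $\delta=\varepsilon/2$, and

$$F_l^{(j)}=\omega_l(j)V_l+\mathbf 1\{\omega_l(j)=1\}W_l.$$

If $L_j$ is empty, it sets $\mathbf p^{(j)}=0$.

**4:** It sends $p_l^{(j)}$ to $Tx_l$ for each $l\in L_j$.

**5:** Each transmitter sets its persistence probabilities by (5), with $\sigma=\varepsilon/20$.

When all $V_l$ vanish, the boundary links may simply be silenced.

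**Distributed Algorithm 2 (all $V_l=0$)**

**1:** The nodes construct a $1$-clustering.

**2:** Each leader applies Lemma 4, with $F_l=W_l$ and $\delta=\varepsilon$, to the links $l$ for which $S(l)$ lies in its cluster.

**3:** These links use the computed probabilities. All other links remain silent.

*Theorem 1:* Let $\mathbf p^*$ be any profile of finite utility, for example an optimal one, and put $x_l^*=C_l(\mathbf p^*)$. The output $\bar{\mathbf p}$ of Algorithm 1, or of Algorithm 2 when all $V_l=0$, always satisfies $C_l(\bar{\mathbf p})\ge e^{-\varepsilon}x_l^{\min}$ for every link. It also satisfies

$$\mathbb E\sum_lU_l\big(e^\varepsilon C_l(\bar{\mathbf p})\big)\ \ge\ \sum_lU_l(x_l^*)-\eta\sum_lW_l(x_l^*). \tag{9}$$

The numbers of rounds are as follows.

(a) If all $W_l=0$, Algorithm 1 is deterministic. It uses $O(\varepsilon^{-1/2}\log n)$ rounds with arbitrary interference and $O(\varepsilon^{-1/2}\log\frac1\varepsilon)$ rounds in geometric networks. Each local problem reduces to a linear program of size polynomial in $n$ and $1/\varepsilon$.

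(b) In general, Algorithm 1 uses $O(\eta^{-1}(\varepsilon^{-1/2}+\log n)\log n)$ rounds with arbitrary interference and $O(\eta^{-1}\varepsilon^{-1/2}\log\frac1{\varepsilon\eta})$ rounds in geometric networks.

(c) If all $V_l=0$, Algorithm 2 uses $O(\eta^{-1}\log n)$ rounds with arbitrary interference and $O(\eta^{-1}\log\frac1\eta)$ rounds in geometric networks.

In geometric networks, $n^{\mathrm{poly}(1/\varepsilon,1/\eta)}$ operations suffice in all three cases.

*Proof:* Consider Algorithm 1, and put $y_l^{(j)}=e^{\varepsilon/2}C_l(\mathbf p^{(j)})$. Lemmas 1 and 3 give

$$e^\varepsilon C_l(\bar{\mathbf p})\ge\prod_{j\in G_l}(y_l^{(j)})^{\omega_l(j)}.$$

Apply (3) to $V_l$. For $W_l$, use monotonicity if $l$ is pure and nonnegativity otherwise. This gives

$$U_l(e^\varepsilon C_l(\bar{\mathbf p}))\ge\sum_{j\in G_l}F_l^{(j)}(y_l^{(j)}).$$

Sum over $l$, and apply (8) with $\mathbf p=\mathbf p^*$ to each index $j$:

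$$\sum_lU_l(e^\varepsilon C_l(\bar{\mathbf p}))\ge\sum_j\sum_{l\in L_j}F_l^{(j)}(x_l^*)=\sum_lV_l(x_l^*)+\sum_{l\text{ pure}}W_l(x_l^*). \tag{10}$$

The right side is finite, so $e^\varepsilon C_l(\bar{\mathbf p})\ge x_l^{\min}$ for every $l$. Taking expectations and using Lemma 3 gives (9).

In Algorithm 2, the rate of a retained link is determined by the solution of its own cluster. By (8), the left side of (10) is at least the sum of $W_l(x_l^*)$ over the retained links. By Lemma 2, each link is retained with probability at least $1-\eta$. This gives (9) again.

Each algorithm consists of a constant number of flooding phases. Their radius is $O(R_0)$ in case (a), $O(R_0+R_1+M)$ with $D=M+1$ in case (b), and $O(R_1)$ with $D=1$ in case (c). In geometric networks,

$$R_0=O(B\log B),\qquad M=O(B),\qquad R_1=O\Big(\frac D\eta\log\frac D\eta\Big).$$

With arbitrary interference,

$$R_0=O(B\log(nB)),\qquad M=O(B+\log n),\qquad R_1=O\Big(\frac D\eta\log\frac n\eta\Big).$$

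No phase needs more than $n$ rounds. Hence the logarithms in the last line may be replaced by $\log n$ when counting rounds. Since $B=O(\varepsilon^{-1/2})$, the stated bounds follow.

Finally, a local problem in a geometric network occupies $\mathrm{poly}(1/\varepsilon,1/\eta)$ cells. Lemma 4 gives the computational claims. ∎

Convergence to a global optimum also follows, with no curvature condition.

*Corollary 1:* Suppose that each $U_l$ is right-continuous and that some profile has finite utility. Run Algorithm 1 with $\varepsilon=\eta=2^{-i}$ for $i=1,2,\ldots$. Almost surely, every limit point of the outputs is a global optimum of (2).

*Proof:* Each $U_l$ is upper semicontinuous, so an optimum $\mathbf p^*$ exists. If the clustering is used, the Borel–Cantelli lemma shows that almost surely all links are pure for all large $i$. With or without clustering, the right side of (10) is then the optimal value. Pass to the limit using upper semicontinuity. ∎

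*Remark 1:* For common utilities without rate constraints, the slack becomes an ordinary approximation ratio. For weighted $\alpha$-fair utilities with $\alpha>1$, the achieved utility is at least $e^{(\alpha-1)\varepsilon}$ times the optimum, which is negative. A nonnegative concave utility satisfies $U(e^\varepsilon x)\le e^\varepsilon U(x)$, so Algorithm 2 achieves an expected fraction $e^{-\varepsilon}(1-\eta)$ of the optimum. In geometric networks this is a randomized polynomial-time approximation scheme for every $0\le\alpha<1$.

*Remark 2:* The exponent in the geometric running time is large, and some dependence of it on the accuracy is to be expected. Take $U_l(x)=x$, $c_l=1$, and one sufficiently short link at each vertex of a suitably scaled unit disk graph. The objective of (2) is multilinear, and its maximum is the independence number. Deciding whether this number reaches a given parameter is W[1]-hard [17].

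## IV. EXAMPLES: LOWER BOUNDS ON THE NUMBER OF ROUNDS

*Theorem 2:* Let $\varepsilon,\eta\le1/100$. Suppose that an algorithm gives the rate and utility guarantees of Theorem 1 on all geometric networks. For the utilities of cases (a), (b), and (c), it needs, respectively,

$$\Omega(\varepsilon^{-1/2}),\qquad\Omega(\eta^{-1}\varepsilon^{-1/2}),\qquad\Omega(\eta^{-1})$$

rounds in the worst case. This holds even if all nodes know the whole geometry and share their randomness. The first bound already holds for $U_l(x)=-1/x$ with rate constraints.

*Proof:* We use *chains*. Transmitter $i$ is at $(i,0)$, and its only link has capacity one and ends at $(i+1-\gamma,0)$. Receivers have no outgoing links. The rate of link $i$ is

$$x_i=p_i(1-p_{i+1}),$$

except that the last link has rate $p_i$. Information travels less than one unit of distance per round.

Define

$$a_t=\frac12+\frac1{2t+2},\qquad m=\Big\lfloor\frac1{2\sqrt\varepsilon}\Big\rfloor-1.$$

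Then

$$a_t(1-a_{t+1})=\tfrac14,\qquad a_m\ge\tfrac12+2(m+1)\varepsilon. \tag{11}$$

If $x_i\ge e^{-\varepsilon}/4$, then AM–GM and direct rearrangement give, respectively,

$$p_{i+1}\le p_i+\varepsilon,\qquad p_{i+1}\le1-\frac{1-\varepsilon}{4p_i}. \tag{12}$$

*Case (a).* Take links $0,\ldots,m$ with utility $-1/x$ and maximum rate $1$. One end link has minimum rate $a_m$, and every other link has minimum rate $1/4$.

If the special link is $m$, the profile $p_t=a_t$ is feasible. Any admissible output has $p_m\ge a_m-\varepsilon$. By (11) and (12), it has $p_t>1/2$ for all $t$.

If the special link is $0$, the profile with $p_0=1$ and $p_t=1-a_{m+1-t}$ for $t\ge1$ is feasible. Any admissible output has $1-p_1\ge a_m-\varepsilon$, and so $p_t<1/2$ for all $t\ge1$.

Transmitter $\lfloor m/2\rfloor$ must therefore distinguish the two instances. This takes $\Omega(m)$ rounds.

*Case (b).* Let $k=\lfloor1/(8\eta)\rfloor$. Divide a chain into consecutive blocks $0,\ldots,2k+2$ of $m+1$ transmitters each. The first $m$ links of each block have minimum rate $1/4$ and utility zero from that rate on. For $0\le j\le2k+1$, call the last link of block $j$ *site $j$*.

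We define two instances, indexed by $b\in\{0,1\}$. In instance $b$, sites $b,\ldots,b+2k$ have utility $\mathbf 1\{x\ge a_m^2\}$. The remaining site and the final link have utility zero. Sites and the final link have no minimum rate.

Number the transmitters within a block $0,\ldots,m$. Both $p_t=a_t$ and $p_t=1-a_{m-t}$ satisfy the minimum rates of the block. Using the first profile in block $j$ and the second in block $j+1$ gives site $j$ the rate $a_m^2$. Thus sites $b,b+2,\ldots,b+2k$ can be served together, for utility $k+1$.

Now consider an admissible output, and call a site *on* if its rate is at least $e^{-\varepsilon}a_m^2$. We show that two consecutive sites cannot both be on.

The map $p\mapsto1-1/(4p)$ is increasing, sends $a_t$ to $a_{t+1}$, and has slope at most $1$ for $p\ge1/2$. Induction with (12), starting from $p_0\le a_0=1$, therefore gives $p_t\le a_t+t\varepsilon$ in each block. The block constraints are invariant under $p_t\mapsto1-p_{m-t}$. Hence

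$$p_m\le a_m+m\varepsilon,\qquad1-p_0\le a_m+m\varepsilon.$$

So both factors in the rate of a site are at most $a_m+m\varepsilon$. If the site is on, AM–GM shows that their sum is at least $2a_m-\varepsilon$. Each factor is then at least

$$a_m-(m+1)\varepsilon\ge\tfrac12+(m+1)\varepsilon.$$

If the sites on both sides of a block were on, that block would have $p_m-p_0\ge2(m+1)\varepsilon$. This contradicts (12).

The utility with slack is therefore an integer that is at most $k+1$. Equality requires that, among the valued sites, exactly $b,b+2,\ldots,b+2k$ are on. In particular, it requires site $k$ to be on in one instance and off in the other.

The instances differ only at sites $0$ and $2k+1$. With fewer than $k(m+1)-3$ rounds, site $k$ is on with the same probability in both. In one instance the expected utility is then at most $k+1/2<(1-\eta)(k+1)$, contrary to (9).

*Case (c).* Use the same two instances with $m=0$, so that there are no minimum rates and the valued sites have utility $\mathbf 1\{x\ge1\}$. If a site is on, both factors of its rate exceed $1/2$. Again no two consecutive sites are on, and the last two paragraphs give $\Omega(k)$ rounds. ∎

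*Remark 3:* An iteration of either algorithm in [1] takes a constant number of rounds. Case (a) therefore applies to those algorithms as well, for every step-size schedule fixed in advance.

## V. CONCLUSION AND FUTURE WORK

For the utilities of [1] and arbitrary interference, the number of rounds needed to reach the optimum with rate slack $e^\varepsilon$ is of order $\varepsilon^{-1/2}$, up to a factor $\log n$. Without the curvature condition, geometric networks need order $\eta^{-1}\varepsilon^{-1/2}$ rounds, up to a logarithm of the accuracy. In those networks the computation is polynomial for fixed accuracy.

Three questions remain. We do not know whether the same round bounds are possible with short messages, whether the logarithmic factors are necessary, or whether the geometric approximation scheme survives without the margin $\gamma$.

## APPENDIX

We prove Lemma 4. Silencing the links outside $L'$ does not lower any rate in $L'$, so we consider only profiles supported on $L'$. At most $m$ nodes then transmit. Put $\tau=1/\lceil6/\delta\rceil$ with arbitrary interference and $\tau=1/\lceil(2K+5)/\delta\rceil$ in geometric networks. Put $h=\tau/(2m)$.

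### A. Rounding and Thinning

*Rounding.* Given $\mathbf p$, define

$$p'_l=h\big(\lfloor(1-\tau)p_l/h\rfloor+1\big),\qquad l\in L'.$$

If node $k$ has $n_k$ links in $L'$, then $P'_k\le(1-\tau)P_k+hn_k\le1-h$. If $P_k\ge1/2$, this gives $P'_k\le P_k$. Otherwise it gives $1-P'_k\ge(1-P_k)(1-2hn_k)$. Since $\sum_k2hn_k=\tau$,

$$C_l(\mathbf p')\ge(1-\tau)^2C_l(\mathbf p)\ge e^{-4\tau}C_l(\mathbf p). \tag{13}$$

With arbitrary interference, exhaustive search over profiles with entries in $h\mathbb Z$ now proves (8). In a geometric network, rounding preserves the property that $\sum P_k\le1$ in each cell.

*Thinning.* In a geometric network, any profile can be changed so that $\sum P_k\le1$ in each cell without lowering any rate. This is a local form of a classical property of the collision channel [14].

Consider a cell $Q$ whose sum exceeds one. Its diameter is less than $\gamma$, so every link transmitted from $Q$ has all other nodes of $Q$ as interferers. If some node of $Q$ has $P_k=1$, silence the others, whose links have rate zero.

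Otherwise, for each $k\in Q$, replace each outgoing probability $p_l$ by $tp_l/(1-P_k+tP_k)$, where $0<t\le1$. Write $P_k(t)$ for the new totals. They decrease to zero as $t$ decreases, so links transmitted from other cells do not lose. The rate of each link transmitted from $Q$ is multiplied by

$$t\Big/\prod_{k\in Q}(1-P_k+tP_k).$$

The logarithm of this factor has derivative $1-\sum_{k\in Q}P_k(t)$ with respect to $\log t$. Hence lowering $t$ until the sum reaches one lowers no rate. Repeat this for each cell.

### B. Elastic Utilities

Restrict attention to profiles $\mathbf q$ with $q_l\ge h$ on $L'$ and node totals $Q_k\le1-h$. Every rounded profile is of this kind. Let $\lambda$ be the piecewise linear interpolant of $\log$ at the points $e^{-i\tau/m}$, $i=0,1,\ldots$, needed to cover $[h,1]$. Define

$$Y_l(\mathbf q)=\lambda(q_l)+\sum_{k\in I(l)}\lambda(1-Q_k).$$

This function is concave and has at most $m$ nonzero terms. Thus

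$$\log(C_l(\mathbf q)/c_l)-\tau\le Y_l(\mathbf q)\le\log(C_l(\mathbf q)/c_l).$$

Let $v_l$ interpolate $y\mapsto F_l(c_le^y)$ linearly at those multiples of $\tau$ in $[m\log h-2\tau,\ \delta+\tau]$ where it is finite. Set $v_l=-\infty$ to the left of these points, or everywhere if there are none. Then $v_l$ is concave and nondecreasing, and

$$F_l(c_le^{y-\tau})\le v_l(y)\le F_l(c_le^y)\qquad(m\log h-\tau\le y\le\delta).$$

Maximizing $\sum_lv_l(Y_l(\mathbf q)+\delta)$ is a linear program of size polynomial in $m$ and $1/\delta$. For its solution $\mathbf q$ and any $\mathbf p$, (13) gives

$$\sum_lF_l(e^\delta C_l(\mathbf q))\ge\sum_lv_l(Y_l(\mathbf p')+\delta)\ge\sum_lF_l(e^{\delta-6\tau}C_l(\mathbf p)).$$

This implies (8). If the program is infeasible, the second inequality shows that the right side of (8) is always $-\infty$, and we return $\mathbf q=0$.

In a geometric network we must also make $\mathbf q$ light. In each cell whose sum exceeds two, apply thinning and halve $t$ until the sum is at most two. One halving reduces the sum by at most a factor of two, so the sum stays above one and no rate falls. Since $Q_k\le1-h$, at most $O(\log(m/h))$ halvings are needed. This proves part 1.

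### C. Grouping the Transmitters of a Cell

A disk *splits* a set if the set has points both inside and outside the disk. The next lemma adapts the argument with nets and Carathéodory's theorem used by Haussler and Welzl [15] and in the container lemma of Braverman *et al.* [16].

*Lemma 5:* Let $X$ be a nonempty set of at most $m$ points in the plane. In $(2m)^{\mathrm{poly}(1/\tau)}$ operations one can list partitions of $X$, each with $\mathrm{poly}(1/\tau)$ parts, with the following property. For every weight $\mu\ge0$ with $\mu(X)\le1$, some listed partition satisfies:

(i) each part is a singleton or has weight at most $\tau$;

(ii) the parts split by any open disk have total weight at most $\tau$.

*Proof:* Let $\mathcal A$ be the space of functions on $X$ spanned by $1,u_1,u_2,|u|^2$, and let $a\le4$ be its dimension. Call $Y\subseteq X$ *determining* if no nonzero function in $\mathcal A$ vanishes on $Y$.

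For a determining $Y$, consider the one-dimensional subspaces of $\mathcal A$ defined by vanishing at $a-1$ points of $Y$. Let $E(Y)$ contain one generator of each, so that $|E(Y)|\le|Y|^3$. Partition $X$ by the signs, in $\{-,0,+\}$, of these functions. They are affine functions of $(u,|u|^2)\in\mathbb R^3$, so there are $O(|Y|^9)$ parts.

Fix an ordering of $X$. For each determining $Y$ of size at most $C\tau^{-1}\log(2/\tau)$, where $C$ is a large absolute constant, refine its sign partition by each division of the ordering into at most $2/\tau+1$ intervals. This list has the required size.

Given $\mu$, greedily divide the ordering into maximal intervals that are singletons or have weight at most $\tau$. Any two consecutive intervals together weigh more than $\tau$, so there are at most $2/\tau+1$ of them. This gives (i).

For (ii) we use the net theorem [15]: for a set family of bounded VC dimension and a weight of total at most one, some set of $O(\tau^{-1}\log(2/\tau))$ points meets every member of weight greater than $\tau/12$. Apply it to the sets $\{\psi>0>\psi'\}$ with $\psi,\psi'\in\mathcal A$. These are traces of intersections of two halfspaces in $\mathbb R^3$, so their VC dimension is bounded. Add at most four points to obtain a determining set $Y$.

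The trace of an open disk on $X$ is $\{\psi>0\}$ for some $\psi\in\mathcal A$. Consider the cone of functions in $\mathcal A$ that are nonnegative on $Y\cap\{\psi>0\}$ and nonpositive on the rest of $Y$. It contains $\psi$, and it is pointed because $Y$ is determining. By Carathéodory's theorem, $\psi$ is a sum of at most four functions $\psi_i$ on extreme rays. Each $\psi_i$ has $a-1$ independent active constraints, so it is a multiple of a member of $E(Y)$.

Let $X'$ be the set of points at which two of the $\psi_i$ have strictly opposite signs. It is a union of at most twelve sets $\{\psi_i>0>\psi_{i'}\}$, none of which meets $Y$. Hence $\mu(X')\le\tau$. Moreover, $X'$ is a union of parts, and $\psi$ has constant sign on every other part. This gives (ii). ∎

### D. Arbitrary Utilities in Geometric Networks

Apply Lemma 5 to the transmitters of $L'$ in each of the $\kappa$ cells. A *plan* consists of one listed partition for each cell and a nonnegative budget $b_\Gamma\in h\mathbb Z$ for each part $\Gamma$. The budgets in each cell must sum to at most one. There are $(2m)^{\kappa\,\mathrm{poly}(1/\delta)}$ plans.

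For a plan, define

$$A_l=\prod_{\Gamma:\ \Gamma\cap I(l)\ne\emptyset}(1-b_\Gamma),$$

and solve

$$\begin{aligned}
\text{maximize}\quad&\sum_{l\in L'}F_l(e^\delta c_lA_lq_l)\\
\text{subject to}\quad&\sum_{l\in L':\,Tx_l\in\Gamma}q_l\le b_\Gamma\ \ \forall\,\Gamma,\qquad q_l\in\{0,h,2h,\ldots\}.
\end{aligned} \tag{14}$$

This problem separates over the parts. Each part is a knapsack problem with at most $1/h$ budget units, which dynamic programming solves in $O(m/h^2)$ operations. Return the best solution $\mathbf q$ over all plans.

The profile $\mathbf q$ is light. Also, $\prod_{k\in\Gamma\cap I(l)}(1-Q_k)\ge1-b_\Gamma$ for each part, so $C_l(\mathbf q)\ge c_lA_lq_l$. The left side of (8) is therefore at least the best value of (14).

It remains to find a good plan for a given $\mathbf p$. Thin $\mathbf p$ and then round it, obtaining $\mathbf p'$ with cell sums at most one. In each cell choose the partition given by Lemma 5 for $\mu(k)=P'_k$, and set $b_\Gamma=\mu(\Gamma)$. Then $\mathbf p'$ is feasible for (14).

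Fix $l$ and compare $A_l$ with $\prod_{k\in I(l)}(1-P'_k)$. Singleton parts contribute equal factors to both. Let $\beta$ be the total weight of the other parts that meet $I(l)$. These parts lie in at most $K$ cells, so $\beta\le K$. Since $1-b\ge e^{-(1+\tau)b}$ for $0\le b\le\tau$, they contribute at least $e^{-\beta-K\tau}$ to $A_l$.

A node of these parts that is not in $I(l)$ is either $Tx_l$, of weight at most $\tau$, or belongs to a part split by the open unit disk around $Rx_l$. Such nodes have total weight at most $(K+1)\tau$. Hence these parts contribute at most $e^{-\beta+(K+1)\tau}$ to $\prod_{k\in I(l)}(1-P'_k)$. With (13), we obtain

$$c_lA_lp'_l\ge e^{-(2K+1)\tau}C_l(\mathbf p')\ge e^{-(2K+5)\tau}C_l(\mathbf p)\ge e^{-\delta}C_l(\mathbf p).$$

The value of (14) for this plan is thus at least $\sum_{l\in L'}F_l(C_l(\mathbf p))$. This proves (8) and part 2, and completes the proof of Lemma 4. ∎

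## REFERENCES

[1] J.-W. Lee, M. Chiang, and A. R. Calderbank, "Utility-optimal random-access control," *IEEE Trans. Wireless Commun.*, vol. 6, 2007.

[2] K. Kar, S. Sarkar, and L. Tassiulas, "Achieving proportional fairness using local information in Aloha networks," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[3] A. H. Mohsenian-Rad, J. Huang, M. Chiang, and V. W. S. Wong, "Utility-optimal random access: reduced complexity, fast convergence, and robust performance," *IEEE Trans. Wireless Commun.*, vol. 8, 2009.

[4] A. H. Mohsenian-Rad, J. Huang, M. Chiang, and V. W. S. Wong, "Utility-optimal random access without message passing," *IEEE Trans. Wireless Commun.*, vol. 8, 2009.

[5] M. H. Cheung, A. H. Mohsenian-Rad, V. W. S. Wong, and R. Schober, "Random access for elastic and inelastic traffic in WLANs," *IEEE Trans. Wireless Commun.*, vol. 9, 2010.

[6] M. H. Cheung, H. Mohsenian-Rad, V. W. S. Wong, and R. Schober, "Utility-optimal random access for wireless multimedia networks," *IEEE Wireless Commun. Lett.*, vol. 1, 2012.

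[7] M. Mardani, S.-J. Kim, and G. B. Giannakis, "Optimization of wireless multi-hop networks with random access," in *Proc. IEEE ICASSP*, 2011.

[8] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "The price of being near-sighted," in *Proc. ACM-SIAM SODA*, 2006.

[9] P. Floréen, P. Kaski, T. Musto, and J. Suomela, "Approximating max-min linear programs with local algorithms," arXiv:0710.1499.

[10] G. L. Miller, R. Peng, and S. C. Xu, "Parallel graph decompositions using random shifts," in *Proc. ACM SPAA*, 2013.

[11] Y.-J. Chang and Z. Li, "The complexity of distributed approximation of packing and covering integer linear programs," arXiv:2305.01324.

[12] F. Kuhn, T. Moscibroda, T. Nieberg, and R. Wattenhofer, "Local approximation schemes for ad hoc and sensor networks," in *Proc. DIALM-POMC*, 2005.

[13] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*. Springer, 1987.

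[14] J. L. Massey and P. Mathys, "The collision channel without feedback," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[15] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, 1987.

[16] M. Braverman, G. Kol, S. Moran, and R. R. Saxena, "Convex set disjointness, distributed learning of halfspaces, and LP feasibility," arXiv:1909.03547.

[17] D. Marx, "Efficient approximation schemes for geometric problems?" in *Proc. ESA*, 2005.
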